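\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}

\title{On an integral test for pointwise consistency of Bayesian estimators in a class of finite Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doob's method gives strong consistency of the Bayesian estimator outside an unspecified null set of parameters. This set is identified for finite irreducible aperiodic Markov chains with a one-to-one Borel parametrisation, by a necessary and sufficient integral test. It is assumed that the prior law of the transition matrix has locally a density, bounded above and away from zero, on a smooth manifold, and that each coordinate of the parameter is bounded on one side. For continuous densities an iterated logarithm bound with the best constant is proved. In a two-state example with a uniform prior, the estimator is consistent in probability at every parameter value, yet diverges almost surely on a set of full Hausdorff dimension.
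\end{abstract}

\section{Introduction}

A Bayesian estimator is often applied to data which come from one fixed value of the parameter. A theorem valid for almost every value then leaves open whether it covers the value at hand. The question is most serious when the parameter is a discontinuous function of the law of the observations, for instance when one of its components records which of two hypotheses is true.

Nurieva and Veretennikov \cite{NV} extended Doob's theorem \cite{Doob} (see also \cite{Miller}) to ergodic Markov chains with a finite or countable state space. For irreducible chains their result reads as follows: if the transition matrix is a one-to-one Borel function of $\theta$ and the prior has a first moment, then the posterior mean $\hat\theta_n$ converges to $\theta$ almost surely, for almost every $\theta$. No continuity is required, and strong consistency is derived from a weak law of large numbers. In a remark after their theorem they state that the individual values of $\theta$ at which the convergence holds cannot be recognised.

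Consistency at an individual value has been studied at length; see Freedman \cite{Freedman} and Schwartz \cite{Schwartz} for independent observations, \cite{DOR,MSZ} for Markov models, and \cite{BFW} for a recent treatment of parametric families. For a finite chain, arguments of this type show that the posterior concentrates near the true transition matrix. They therefore concern the points at which the inverse map, from matrices to parameters, is continuous. For a Borel parametrisation there may be no such points.

In this paper the set of convergence is found exactly for finite irreducible aperiodic chains, when the prior law of the transition matrix is locally comparable with the volume on a smooth $d$-dimensional manifold and each coordinate of the parameter is bounded on one side (theorem \ref{thm1}). The natural guess, that convergence holds at all Lebesgue points of the inverse map, is correct in probability and false almost surely. For a continuous prior density, a mean oscillation of order $o((\log\log\frac1r)^{-d/2})$ on balls of radius $r$ is sufficient, and $o$ cannot be replaced by $O$ (theorem \ref{thm2}). Finally, the null set in \cite{NV} may have full Hausdorff dimension even for a two-state chain with a uniform prior whose estimator is weakly consistent at every point (theorem \ref{thm3}).

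The closest ideas belong to potential theory. The problem will be reduced to the behaviour of a solution of the heat equation along a Brownian path which tends to a boundary point. After this reduction, the criterion for convergence in probability is a variant of the known converses to Fatou's theorem, due to Loomis \cite{Loomis}, Gehring \cite{Gehring}, Ramey and Ullrich \cite{RU}, and Brossard and Chevalier \cite{BC}. The one-sided bound and the use of rescaling and compactness come from this line of work. Almost sure limits along the path correspond to fine limits, which are compared with parabolic limits in \cite{KT}. For positive harmonic functions, related integral conditions appear in the minimum principle of Beurling and Dahlberg \cite{Dahlberg}. The almost sure test in terms of local averages, the sharp constant and the examples are, as far as we know, new.

Section 2 fixes the setting and section 3 states the results. Four lemmata are proved in section 4, and the three theorems in sections 5--7.

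\section{The setting}

Let $X_0,X_1,\ldots$ be a homogeneous Markov chain with a finite state space and transition matrix $P^\theta=(p^\theta_{ij})$. The parameter ranges over a Borel set $\Theta\subset\R^m$, and the map $\theta\mapsto P^\theta$ is Borel and one-to-one. The initial distribution is arbitrary but does not depend on the parameter. The letter $\theta$ is kept for the fixed true value, and $\PP^\theta$ for the law of the chain. The random parameter is denoted by $\vartheta$. Its prior $\Q$ has a finite first moment. The posterior and the Bayesian estimator are
$$
\Q_n(d\vartheta)\ \propto\ \prod_{t=0}^{n-1}p^\vartheta_{X_tX_{t+1}}\,\Q(d\vartheta),
\qquad \hat\theta_n=\int\vartheta\,\Q_n(d\vartheta).
$$
We write $\Q_n(g)=\int g\,d\Q_n$. The letters $c,C$ denote positive constants which may change from line to line.

\begin{definition}\label{reg}
The value $\theta$ is called \emph{regular} if the matrix $p=P^\theta$ is irreducible and aperiodic, and there are a bounded open set $U\subset\R^d$ containing $0$, with $d\ge1$, and a map $x\mapsto P(x)$ into stochastic matrices with the following properties.
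\begin{enumerate}
\item The map is one-to-one and of class $C^3$ on a neighbourhood of $\overline U$, its differential at $0$ is injective, $P(0)=p$, and all $P(x)$ have the same zero entries as $p$.
\item There is a Borel function $w$ on $U$ with $c\le w\le C$ such that
$$
\Q(P^\vartheta\in P(B))=\int_Bw(x)\,dx\quad\text{for all Borel }B\subset U.
$$
\item $\Q(P^\vartheta\in V\setminus P(U))=0$ for some neighbourhood $V$ of $p$.
\end{enumerate}
\end{definition}

For example, if the rows of $P^\vartheta$ are independent and have Dirichlet distributions, then every $\theta$ with a positive matrix is regular. The definition restricts the prior law of the matrix and requires no continuity of the parametrisation.

Let $\theta$ be regular. For almost every $x\in U$ there is a unique $f(x)\in\Theta$ with $P^{f(x)}=P(x)$. The function $f$ is Borel by the Lusin--Souslin theorem. If $\pi$ is the invariant distribution of $p$, the Fisher information
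$$
I=\sum_{i,j:\,p_{ij}>0}\frac{\pi_i}{p_{ij}}\,\nabla P_{ij}(0)\nabla P_{ij}(0)^{\top}
$$
is positive definite. It becomes the identity matrix after a linear change of $x$.

Let $B(x,s)$ be the closed ball with centre $x$ and radius $s$. For a $\Q$-integrable Borel function $g:\Theta\to\R^q$ and a ball $B\subset U$ put
$$
\langle g\rangle_B=\mathbb E\big(g(\vartheta)\,\big|\,P^\vartheta\in P(B)\big)
=\frac{\int_Bg(f(x))w(x)\,dx}{\int_Bw(x)\,dx}.
$$

\begin{definition}
For $\eps,s>0$ let
$$
\lambda_\eps(s)=\inf\Big\{\frac{|x|}{s}:\ B(x,s)\subset U,\ \
|\langle g\rangle_{B(x,s)}-g(\theta)|>\eps\Big\},\qquad\inf\emptyset=\infty.
$$
\end{definition}

Thus $\lambda_\eps(s)$ is the distance, measured in radii, from the true matrix to the centre of the nearest ball of radius $s$ with a misleading average. It is nondecreasing in $\eps$ and upper semicontinuous in $s$. We shall also use the mean oscillation
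$$
\rho(r)=\mathbb E\big(|\vartheta-\theta|\,\big|\,P^\vartheta\in P(B(0,r))\big),
$$
and call $\theta$ a \emph{Lebesgue point} if $\rho(r)\to0$ as $r\to0$.

\section{Main results}

\begin{Theorem}\label{thm1}
Let $\theta$ be regular. Let $g:\Theta\to\R^q$ be $\Q$-integrable, and let each coordinate of $g\circ f$ be bounded above or bounded below on $U$.
\begin{enumerate}
\item $\Q_n(g)\to g(\theta)$ in $\PP^\theta$-probability if and only if $\lambda_\eps(s)\to\infty$ as $s\to0$ for every $\eps>0$.
\item $\Q_n(g)\to g(\theta)$ $\PP^\theta$-almost surely if and only if
\begin{equation}\label{test}
\int_0^1\exp\big(-\eps\,\lambda_\eps(s)^2\big)\,\frac{ds}{s}<\infty
\qquad\text{for every }\eps>0.
\end{equation}
If \eqref{test} fails, this convergence has probability zero.
\end{enumerate}
\end{Theorem}

The choice $g(\vartheta)=\vartheta$ gives the test for $\hat\theta_n$ whenever $\Theta$ is bounded or lies in a translated orthant. The choice $g(\vartheta)=|\vartheta-\theta|$ is admissible for every $\Theta$. It gives an exact test for the posterior mean error to vanish, and so a sufficient condition for $\hat\theta_n\to\theta$. Neither the Fisher information nor the mixing rate of the chain enters \eqref{test}.

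For both choices, and for $|x|\le Rs$ with $s$ small,
$$
|\langle g\rangle_{B(x,s)}-g(\theta)|\le C(1+R)^d\rho((1+R)s).
$$
Hence $\hat\theta_n\to\theta$ in probability at every regular Lebesgue point. The next theorem shows how much is lost in passing to almost sure convergence. Put $\ell_n=\log\log n$.

\begin{Theorem}\label{thm2}
Let $\omega>0$ be regularly varying at zero with index $\alpha\in[0,1)$. Let $\theta$ be regular, let $w$ be continuous at $0$, and choose the coordinates so that $I$ is the identity. If $\limsup_{r\to0}\rho(r)/\omega(r)\le1$, then
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{|\hat\theta_n-\theta|}
{\ell_n^{d/2}\,\omega\big(\sqrt{2\ell_n/n}\big)}\le\frac1{\Gamma(1+d/2)}
\qquad\PP^\theta\text{-a.s.}
\end{equation}
For every $d\ge1$ and every such $\omega$ there is a model satisfying these assumptions, with a uniform prior on a Borel set $\Theta\subset\R^d$, in which equality holds almost surely.
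\end{Theorem}

Take $\omega(r)=c\,(\log\log\frac1r)^{-d/2}$. Under the assumptions of theorem \ref{thm2}, the condition
$$
\rho(r)=o\big((\log\log\tfrac1r)^{-d/2}\big)
$$
then implies strong consistency at $\theta$. On the other hand, for each $c>0$ the bound $\rho(r)\le(c+o(1))(\log\log\frac1r)^{-d/2}$ is compatible with $\limsup|\hat\theta_n-\theta|=c/\Gamma(1+d/2)$.

\begin{Theorem}\label{thm3}
Let $\Theta=(0,1)^2$ and let $\Q$ be uniform. There are a Borel bijection $\theta\mapsto P^\theta$ of $\Theta$ onto the positive stochastic $2\times2$ matrices and a compact set $F\subset[0,1]$ of Hausdorff dimension one such that:
\begin{enumerate}
\item $\hat\theta_n\to\theta$ in $\PP^\theta$-probability for every $\theta\in\Theta$;
\item if $\theta_1\notin F$, the convergence is almost sure;
\item if $\theta_1\in F$, then $\PP^\theta$-almost surely $\hat\theta_n$ has no limit.
\end{enumerate}
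In particular, strong consistency fails on a set of Hausdorff dimension two.
\end{Theorem}

\begin{remark}
The test also applies to hypotheses of a simple shape. Let $\theta$ be regular, let $d\ge2$, and let $g$ be the indicator of a false hypothesis which in the coordinates $x=(x_1,x')$ is the cusp $\{x_1>0,\ |x'|<x_1\varphi(x_1)\}$. Here $\varphi$ is continuous and increasing, with $\varphi(0)=0$. The cusp has density zero at the origin, so its posterior probability tends to zero in probability. It does so almost surely if and only if
$$
\varphi(r)=o\big((\log\log\tfrac1r)^{-1/2}\big).
$$
Indeed, $\langle g\rangle_{B(x,s)}>\eps$ forces $(1+|x|/s)\varphi(|x|+s)\ge c_\eps>0$. The displayed condition therefore gives $\lambda_\eps(s)^2/\log\log\frac1s\to\infty$, and \eqref{test} follows. Conversely, half of the ball with centre $(r,0)$ and radius $s=r\varphi(r)$ lies in the cusp, so $\lambda_\eps(s)\le1/\varphi(s)$ for small $\eps$ and $s$. The part of the integral \eqref{test} over $[s,\sqrt s]$ is then at least $\frac12\log\frac1s\cdot\exp(-\eps/\varphi(s)^2)$. If this tends to zero for every small $\eps$, the condition follows.
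\end{remark}

\begin{remark}
Some assumption on the prior is needed: for arbitrary priors no rate of decay of $\rho$ gives even weak consistency. Let $0<\omega\le1$ be nondecreasing, and consider independent coin tosses, with $\theta=0$ standing for the fair coin. For $j\ge1$ put $r_j=2^{-j-2}$. Let the values $\vartheta_j^+=2^{-j}\omega(r_j)$ and $\vartheta_j^-=1+2^{-j}$ have probabilities of heads $\frac12\pm r_j$, and prior weights proportional to $m_j$ and $m_j\omega(r_j)$. Then $\rho\le3\omega$ in the coordinate given by the probability of heads.

If only the first $j$ pairs are kept, the posterior concentrates on the $j$-th pair as $n\to\infty$. Within this pair the odds of $\vartheta^-_j$ are $\omega(r_j)$ times a fixed number greater than one, raised to the excess of tails over heads. So at some time $n_j\ge j$ the posterior mass of $\vartheta_j^-$ exceeds $0.9$ with probability at least $0.4$. Choosing the later weights inductively small enough, we obtain $\PP^\theta(\hat\theta_{n_j}\ge0.8)\ge0.4$ for all $j$.
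\end{remark}

\section{Auxiliary results}

In this section $\theta$ is regular and the coordinates are such that $I$ is the identity. The balls of the original coordinates are now the sets $B(x,s)=x+sE$, where $E$ is a fixed centred ellipsoid. Let $\kappa_t$ be the density of $N(0,t\,\mathrm{Id})$ on $\R^d$. For an integrable function $h$ put
$$
u_h(x,t)=\int\kappa_t(y-x)h(y)\,dy .
$$
Functions on $U$ are extended by zero. Write
$$
L_n(\vartheta)=\prod_{t<n}\frac{p^\vartheta_{X_tX_{t+1}}}{p_{X_tX_{t+1}}},
\qquad S_n=\sum_{t<n}\nabla\log P_{X_tX_{t+1}}(0).
$$
The summands of $S_n$ are bounded martingale differences with stationary covariance $I$, and the chain is exponentially mixing. So the invariance principle of Kuelbs and Philipp takes the following form.

\begin{Proposition}[{\cite[Theorem 4]{KP}}]\label{asip}
The chain can be defined on one probability space with a standard $d$-dimensional Brownian motion $W$ so that $S_n-W_n=O(n^{1/2-\beta})$ almost surely, for some $\beta\in(0,1/2)$.
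\end{Proposition}

The cited theorem concerns the stationary chain. Any other initial distribution is reduced to this case by coupling, which changes $S_n$ by $O(1)$. From now on $Z_n=W_n/n$ and $\eta=\beta/4$.

\begin{Lemma}\label{red}
Let $c_n=(2\pi/n)^{d/2}\exp(|W_n|^2/2n)$. If $G\ge0$ is $\Q$-integrable and $H=(G\circ f)\,w$, then almost surely
$$
\frac1{c_n}\int GL_n\,d\Q=(1+o(1))\,u_H(Z_n,1/n)+O(e^{-n^\eta}).
$$
\end{Lemma}

\begin{proof}
Let $N_{ij}$ count the transitions from $i$ to $j$ up to time $n$. By the law of the iterated logarithm, almost surely $N_{ij}=n\pi_ip_{ij}+O(\sqrt n\log n)$ and $W_n=O(\sqrt n\log n)$. The rows of $P(x)$ sum to one, so $\sum\pi_ip_{ij}\nabla^2\log P_{ij}(0)=-I$. By Taylor's formula and proposition \ref{asip}, uniformly in $|x|\le n^{\eta-1/2}$,
\begin{equation}\label{lan}
\sum_{p_{ij}>0} N_{ij}\log\frac{P_{ij}(x)}{p_{ij}}
=W_n\cdot x-\frac n2|x|^2+O(n^{\eta-\beta}+n^{3\eta-1/2}).
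\end{equation}
The remainder tends to zero, and $\exp(W_n\cdot x-n|x|^2/2)=c_n\kappa_{1/n}(x-Z_n)$.

Now let $\vartheta$ be arbitrary and put $\Delta=|P^\vartheta-p|$. Use the inequality $\log v\le v-1-c(v-1)^2$, valid on a bounded interval, together with
$$
\sum_{p_{ij}>0}\pi_i(p^\vartheta_{ij}-p_{ij})
=-\sum_{p_{ij}=0}\pi_ip^\vartheta_{ij}
\le-c\sum_{p_{ij}=0}(p^\vartheta_{ij})^2 .
$$
This gives $\log L_n(\vartheta)\le-cn\Delta^2+C\Delta\sqrt n\log n$ for large $n$. By definition \ref{reg}, $\Delta\ge cn^{\eta-1/2}$ for $\Q$-almost every $\vartheta$ whose matrix is not covered by \eqref{lan}. For these values $L_n\le\exp(-cn^{2\eta})$. The same bound holds for $\exp(W_n\cdot x-n|x|^2/2)$ when $|x|>n^{\eta-1/2}$. Since $G$ and $H$ are integrable and $c_n\ge n^{-d/2}$, the lemma follows.
\end{proof}

In the next two lemmata $h$ is an integrable function on $\R^d$ with $h\ge-M$, where $M>0$. Its Lebesgue average over $B$ is denoted by $h_B$, and
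$$
\lambda^h_\eps(s)=\inf\{|x|/s:\ B(x,s)\subset U,\ |h_{B(x,s)}|>\eps\}.
$$

\begin{Lemma}\label{abel}
Let $x_n\to0$, let $\xi_k=2^k\sup_{n\ge4^k}|x_n|$, and let $a\in[1,2]$. Suppose that
\begin{equation}\label{far}
\lim_{k\to\infty}\frac{1+\xi_k}{\lambda^h_\eps(a2^{-k-i})}=0
\qquad\text{for all }\eps>0\text{ and }i=0,1,\ldots
\end{equation}
Then $u_h(x_n,1/n)\to0$.
\end{Lemma}

\begin{proof}
For $4^k\le n<4^{k+1}$ consider the positive measure
$$
\mu_n(dy)=\big(h(x_n+2^{-k}y)+M\big)\,dy .
$$
By \eqref{far} with $\eps=1$ and $i=0$, there is $k_0$ such that $|h_{B(x_n,a2^{-j})}|\le1$ whenever $k_0\le j\le k$. For integers $j<k_0$ these averages are bounded because $h$ is integrable. Therefore
\begin{equation}\label{growth}
\mu_n(B(0,R))\le CR^d\qquad\text{for all }R\ge1\text{ and all }n.
\end{equation}

Let $\chi_i$ be the uniform probability density on $B(0,a2^{-i})$. The number $(\mu_n*\chi_i)(y)-M$ is the average of $h$ over $B(x_n+2^{-k}y,\,a2^{-k-i})$. The norm of the centre of this ball, divided by its radius, is at most $2^i(\xi_k+|y|)$. So \eqref{far} gives $\mu_n*\chi_i\to M$ locally uniformly, for each $i$.

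Hence $\int\phi*\chi_i\,d\mu_n\to M\int\phi$ for every continuous $\phi$ with compact support. Letting $i\to\infty$ and using \eqref{growth}, we get $\int\phi\,d\mu_n\to M\int\phi$. By \eqref{growth} again, this extends to $\phi=\kappa_t$, uniformly in $t\in[1/4,1]$. It remains to note that $u_h(x_n,1/n)=\int\kappa_{4^k/n}\,d\mu_n-M$.
\end{proof}

The next lemma says that a misleading ball remains visible after Gaussian smoothing on a scale larger by any fixed factor, whatever cancellations occur around it. This is the reason why the constant in the exponent of \eqref{test} is arbitrarily small.

\begin{Lemma}\label{taub}
For all $\eps,b>0$ there is $\delta=\delta(\eps,b,M,E)>0$ with the following property. If $|h_{B(x,s)}|>\eps$ and $b\le s/\sqrt t\le2b$, then the set
$$
\{z:\ |z|<1,\ |u_h(x+\sqrt t\,z,t)|>\delta\}
$$
has Lebesgue measure at least $\delta$.
\end{Lemma}

\begin{proof}
By translation and scaling take $x=0$ and $t=1$. Suppose that the claim fails. Then there are integrable $h_j\ge-M$ and $s_j\to s\in[b,2b]$ such that $|(h_j)_{B(0,s_j)}|>\eps$, while $u_{h_j}(\cdot,1)\to0$ in measure on $\{|z|<1\}$. Passing to a subsequence, assume convergence almost everywhere.

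The positive measures $m_j=(h_j+M)\kappa_1\,dy$ have Laplace transforms
$$
\int e^{z\cdot y}\,m_j(dy)=e^{|z|^2/2}\big(u_{h_j}(z,1)+M\big).
$$
These are finite convex functions which converge to $Me^{|z|^2/2}$ on a dense subset of $\{|z|<1\}$, and hence on the whole of it. By the continuity theorem for Laplace transforms, $m_j\to M\kappa_1\,dy$ weakly. The function $1/\kappa_1$ is continuous and the boundaries of ellipsoids are null sets. So the average of $h_j+M$ over $B(0,s_j)$ tends to $M$, which is a contradiction.
\end{proof}

\begin{Lemma}\label{bc}
Let $n_{k+1}\ge4n_k$, and let the event $A_k$ be determined by $W_{n_k}$. If $\sum\PP(A_k)=\infty$, then almost surely infinitely many $A_k$ occur.
\end{Lemma}

\begin{proof}
For $j\le k$ the standard normal vectors $W_{n_j}/\sqrt{n_j}$ and $W_{n_k}/\sqrt{n_k}$ have cross-covariance $\sqrt{n_j/n_k}\,\mathrm{Id}$. By Gebelein's inequality (see \cite[Chapter 10]{Janson}), square integrable functions of them have correlation at most $\sqrt{n_j/n_k}$. Thus
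$$
\operatorname{Cov}(1_{A_j},1_{A_k})\le2^{-|j-k|}\,\frac{\PP(A_j)+\PP(A_k)}2 .
$$
So the variance of $\sum_{k\le N}1_{A_k}$ is at most three times its mean. By Chebyshev's inequality this increasing sequence tends to infinity in probability, and hence almost surely.
\end{proof}

\section{Proof of theorem \ref{thm1}}

\begin{proof}
\emph{Reduction.} By monotonicity in $\eps$, condition \eqref{test} is equivalent to
\begin{equation}\label{test2}
\int_0^1\exp(-c\,\lambda_\eps(s)^2)\,\frac{ds}s<\infty\qquad\text{for all }c,\eps>0.
\end{equation}
If $\lambda^{(i)}$ corresponds to the $i$-th coordinate of $g$, then $\min_i\lambda^{(i)}_{\eps/q}\le\lambda_\eps\le\min_i\lambda^{(i)}_\eps$. So it suffices to treat a scalar $g$ with $g(\theta)=0$ and with $g\circ f$ bounded below.

Pass to the coordinates of section 4 and put $h=(g\circ f)w\ge-M$. The change of coordinates alters $|x|$ by a factor between two positive constants, and $h_B=w_B\langle g\rangle_B$ with $c\le w_B\le C$. Therefore $\lambda$ may be replaced by $\lambda^h$, both in \eqref{test2} and in the condition of part 1.

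Apply lemma \ref{red} to $G=g^+$, $g^-$ and $1$. We have $0\le u_{h^-}\le M$. Since $Z_n\to0$, the value $u_w(Z_n,1/n)$ eventually lies between two positive constants. Hence almost surely
$$
\Q_n(g)=\gamma_n\,u_h(Z_n,1/n)+o(1),
$$
where $\gamma_n$ eventually lies between two positive nonrandom constants. It remains to prove both parts for the sequence $u_h(Z_n,1/n)$.

\smallskip
\emph{Part 1.} Suppose that $\lambda^h_\eps(s)\to\infty$ for all $\eps$. For each fixed $z$, lemma \ref{abel} applies to $x_n=z/\sqrt n$, for which $\xi_k=|z|$. So $u_h(z/\sqrt n,1/n)\to0$. Since $\sqrt nZ_n$ is standard normal, $u_h(Z_n,1/n)\to0$ in probability.

Conversely, suppose that $|h_{B(y_j,s_j)}|>\eps$ with $s_j\to0$ and $|y_j|\le Rs_j$. Put $n_j=\lceil s_j^{-2}\rceil$. For large $j$, lemma \ref{taub} with $b=1$ and $t=1/n_j$ gives
$$
\PP\big(|u_h(Z_{n_j},1/n_j)|>\delta\big)\ge\delta\min_{|z|\le2R+1}\kappa_1(z)>0 .
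$$
So there is no convergence to zero in probability.

\smallskip
\emph{Part 2, sufficiency.} Assume \eqref{test2}. It is enough to consider rational $c$ and $\eps$, so by Fubini's theorem there is one $a\in[1,2]$ such that
$$
\sum_k\exp\big(-c\,\lambda^h_\eps(a2^{-k})^2\big)<\infty\qquad\text{for all }c,\eps>0.
$$
In particular, $\lambda^h_\eps(a2^{-k})\to\infty$. Let $\xi_k=2^k\sup_{n\ge4^k}|Z_n|$. The process $tW_{1/t}$ is a Brownian motion, so by scaling
$$
\PP(\xi_k>v)\le\PP\Big(\sup_{t\le1}|W_t|>v\Big)\le Ce^{-cv^2}.
$$
Thus $\sum_k\PP\big(\xi_k>\delta\lambda^h_\eps(a2^{-k-i})\big)<\infty$ for all $\delta,\eps>0$ and $i\ge0$. By the Borel--Cantelli lemma, \eqref{far} holds almost surely for $x_n=Z_n$. Lemma \ref{abel} gives $u_h(Z_n,1/n)\to0$ almost surely.

\smallskip
\emph{Part 2, necessity.} Suppose that $\int_0^1\exp(-\eps\lambda^h_\eps(s)^2)\,ds/s=\infty$ for some $\eps$. Put $b=\sqrt\eps/2$, and let $\Lambda_k$ be the infimum of $\lambda_\eps^h$ over $[b2^{-k},2b2^{-k}]$. Then $\sum_k\exp(-\eps\Lambda_k^2)=\infty$.

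Whenever $\Lambda_k<\infty$, choose $s_k$ in this interval and a point $y_k$ such that
$$
|h_{B(y_k,s_k)}|>\eps,\qquad|y_k|^2\le(\Lambda_k^2+1)s_k^2 .
$$
Then $|2^ky_k|^2\le\eps(\Lambda_k^2+1)$. Take $\delta$ from lemma \ref{taub}, and let
$$
A_k=\{|u_h(Z_{4^k},4^{-k})|>\delta\}.
$$
The vector $2^kZ_{4^k}$ is standard normal. By lemma \ref{taub}, the event $A_k$ occurs when this vector falls in a certain set of measure at least $\delta$ within distance one of $2^ky_k$. Hence
$$
\PP(A_k)\ge\delta(2\pi)^{-d/2}\exp(-|2^ky_k|^2-1)\ge c\exp(-\eps\Lambda_k^2).
$$
By lemma \ref{bc}, almost surely infinitely many $A_k$ occur. So convergence to zero has probability zero, and theorem \ref{thm1} follows.
\end{proof}

\section{Proof of theorem \ref{thm2}}

\begin{proof}
Let $r_n=\sqrt{2\ell_n/n}$, and let $v_d=\pi^{d/2}/\Gamma(1+d/2)$ be the volume of the unit ball. The constant in \eqref{lil} comes from the identity
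$$
T_n:=\Big(\frac n{2\pi}\Big)^{d/2}v_dr_n^d\,\omega(r_n)
=\frac{\ell_n^{d/2}\omega(r_n)}{\Gamma(1+d/2)} .
$$
We use the standard properties of regularly varying functions \cite[\S1.5]{BGT}. Since $\alpha<1$, we have $r=o(\omega(r))$. Moreover, there is $r_0>0$ such that $\omega(vr)\le2v\,\omega(r)$ for $v\ge1$ and $vr\le r_0$.

By continuity, $u_w(Z_n,1/n)\to w(0)$. So for integrable $G\ge0$ lemma \ref{red} gives
\begin{equation}\label{post}
\Q_n(G)=(1+o(1))\,u_h(Z_n,1/n)+o(T_n),\qquad h=(G\circ f)\,w/w(0).
\end{equation}

\emph{The upper bound.} Take $G(\vartheta)=|\vartheta-\theta|$, so that $|\hat\theta_n-\theta|\le\Q_n(G)$. By assumption,
$$
m(r):=\int_{|y|\le r}h(y)\,dy\le(1+o(1))\,v_dr^d\omega(r),\qquad r\to0 .
$$
Fix $\delta\in(0,1)$ and put $R=(1+2\delta)r_n$. By the law of the iterated logarithm, $|Z_n|\le(1+\delta)r_n$ for large $n$. The ball $|y|\le R$ contributes to $u_h(Z_n,1/n)$ at most
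$$
(n/2\pi)^{d/2}m(R)\le(1+o(1))(1+2\delta)^{d+\alpha}\,T_n .
$$

On the annulus $2^jR<|y|\le2^{j+1}R$, $j\ge0$, we have $|y-Z_n|\ge\delta2^jr_n$. Also
$$
m(2^{j+1}R)\le C2^{j(d+1)}r_n^d\omega(r_n).
$$
For radii below a small fixed number this follows from the bound on $\omega(vr)$. For larger radii it follows from the integrability of $h$ and from $\omega(r_n)\ge r_n$. So all the annuli together contribute at most
$$
CT_n\sum_{j\ge0}2^{j(d+1)}\exp(-\delta^24^j\ell_n)=o(T_n).
$$
Letting $\delta\to0$ proves \eqref{lil}.

\smallskip
\emph{The case of equality.} Take a $d$-dimensional affine family $P(x)$ of stochastic matrices through a positive matrix $P(0)$, normalised so that $I$ is the identity. Let $U$ be a small open ball centred at $0$, and let $e$ be a unit vector. For $j\ge j_0$, with $j_0$ large, put
$$
b_j=j^{-j},\qquad D_j=B(b_je,\sigma_j),\qquad H_j=(b_j/\sigma_j)^d\,\omega(b_j).
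$$
The radii $\sigma_j\le b_j/j$ are chosen so small that $H_{j_0}$ and all the differences $H_{j+1}-H_j$ exceed the diameter of $U$. The balls $D_j$ are disjoint and lie in $U$. Let
$$
h=\sum_jH_j1_{D_j},\qquad f(x)=x+h(x)e .
$$
The map $f$ is one-to-one and preserves Lebesgue measure. Put $\Theta=f(U)$ and $P^{f(x)}=P(x)$, let $\Q$ be uniform on $\Theta$, and take $\theta=0$. Then $w$ is constant.

The integral of $h$ over $D_j$ equals $v_db_j^d\omega(b_j)$. The function $r^d\omega(r)$ is regularly varying with a positive index, and $b_{j+1}/b_j\to0$. So these integrals are summable, and each tail of their series is asymptotic to its first term. Hence $\Q$ has a first moment, and
$$
\rho(r)\le r+r^{-d}\sum_{j:\ b_j-\sigma_j\le r}b_j^d\omega(b_j)\le(1+o(1))\,\omega(r).
$$
By \eqref{post}, the posterior mean of $|x|$ is $O(|Z_n|+n^{-1/2})+o(T_n)=o(T_n)$. Consequently
$$
|\hat\theta_n|\ge(1+o(1))\,u_h(Z_n,1/n)-o(T_n).
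$$

Fix $\delta\in(0,1)$ and let $n_j=\lfloor2(1-\delta)b_j^{-2}\log j\rfloor$. Then $\ell_{n_j}\sim\log j$, $b_j\sim\sqrt{1-\delta}\;r_{n_j}$ and $\sqrt{n_j}\,\sigma_j\to0$. Also $n_{j+1}\ge4n_j$ for large $j$. The events $A_j=\{\sqrt{n_j}\,|Z_{n_j}-b_je|<\delta\}$ satisfy
$$
\PP(A_j)\ge c\exp\Big(-\tfrac12\big(\sqrt{2(1-\delta)\log j}+\delta\big)^2\Big)\ge\frac cj
$$
for large $j$. By lemma \ref{bc}, infinitely many of them occur almost surely. On $A_j$ the ball $D_j$ alone gives
\begin{align*}
u_h(Z_{n_j},1/n_j)&\ge\Big(\frac{n_j}{2\pi}\Big)^{d/2}
e^{-(\delta+\sqrt{n_j}\sigma_j)^2/2}\,v_db_j^d\omega(b_j)\\
&=(1+o(1))\,e^{-\delta^2/2}(1-\delta)^{(d+\alpha)/2}\,T_{n_j}.
\end{align*}
Letting $\delta\to0$ gives equality in \eqref{lil}.
\end{proof}

\section{Proof of theorem \ref{thm3}}

\begin{proof}
\emph{The model.} Let $F$ be the set of sums $\sum_{i\ge1}e_i2^{-i}$ with $e_i\in\{0,1\}$ and with $e_i=0$ whenever $i$ is a perfect square. This set is compact. The free digits have density one, so its Hausdorff dimension is one \cite[\S1.4]{BP}.

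For $j\ge1$ and each admissible initial sum $a=\sum_{i<j^2}e_i2^{-i}$, call
$$
J=(a+2^{-j^2},\ a+2^{1-j^2})
$$
a gap of generation $j$. The gaps are pairwise disjoint and do not meet $F$. Put $\delta_j=\frac12(\log(j+2))^{-1/4}$. On each gap $J$ of generation $j$, let $\psi$ be the symmetric tent function of height one supported on the concentric interval of length $\delta_j|J|$. Outside the gaps let $\psi=0$.

Describe a positive stochastic matrix by $(x,y)=(p_{12},p_{21})\in(0,1)^2$, and assign to it the parameter
$$
f(x,y)=\big(x,\ y+\tfrac12\psi(x)\,y(1-y)\big).
$$
This is a Borel bijection of the square onto itself, and its inverse defines $P^\theta$. Under the uniform prior, $(x,y)$ has the density
$$
w(x,y)=1+\tfrac12\psi(x)(1-2y)\in[\tfrac12,\tfrac32].
$$
So every $\theta$ is regular, with $d=2$. We apply theorem \ref{thm1} with $g(\vartheta)=\vartheta$.

\smallskip
\emph{Points with $x\notin F$.} A gap of generation $j$ lies within $2^{1-j^2}$ of $F$. So a neighbourhood of $x$ meets only finitely many gaps, and $f$ is continuous at $(x,y)$. Hence $\lambda_\eps(s)\ge c_\eps/s$ for small $s$, and \eqref{test} holds. The convergence is almost sure.

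\smallskip
\emph{Points with $x\in F$.} Here $\psi(x)=0$ and $\theta=(x,y)$. If the support of the tent of a gap $J$ meets $[x-r,x+r]$, then $|J|\le4r$ and $J\subset[x-5r,x+5r]$. Therefore
$$
\int_{x-r}^{x+r}\psi\le10r\max\{\delta_j:\ 2^{-j^2}\le4r\}=o(r).
$$
So $\theta$ is a Lebesgue point, and $\hat\theta_n\to\theta$ in probability.

On the other hand, for each $j$ there is a gap $J$ of generation $j$ whose centre $z_j$ satisfies $|z_j-x|\le2|J|$. Let $\delta_j|J|/8\le s\le\delta_j|J|/4$. On the disc with centre $(z_j,y)$ and radius $s$ we have $\psi\ge1/2$. For large $j$ the second coordinate of $f$ exceeds $y$ on this disc by more than $\eps=y(1-y)/8$. Thus $\lambda_\eps(s)\le16/\delta_j$.

These ranges of $s$ are disjoint for different $j$, so for some $j_0$
$$
\int_0^1e^{-\eps\lambda_\eps(s)^2}\,\frac{ds}s
\ge\log2\sum_{j\ge j_0}\exp\big(-1024\,\eps\sqrt{\log(j+2)}\big)=\infty .
$$
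By theorem \ref{thm1}, the event $\hat\theta_n\to\theta$ has probability zero. Convergence in probability excludes any other limit. This completes the proof of theorem \ref{thm3}.
\end{proof}

\end{document}
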